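\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cU{\mathcal U}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Regularization by delay and a necessary and sufficient maximum principle for stochastic Volterra integral equations with discontinuous coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of stochastic Volterra integral equations with a smooth kernel, a uniformly elliptic controlled diffusion, and bounded coefficients that depend on the state only through its delayed value. We show that the delay regularizes the problem. For coefficients that are merely measurable in time and state, the value is of class $C^{1,\alpha}$ in the present state, in every dimension. If the diffusion coefficient is scalar (as in dimension one) or uncontrolled, the gradient is Lipschitz up to a power of a logarithm. Both statements are false without delay. For a scalar controlled diffusion and coefficients with any positive fractional smoothness in $L^1$, which allows jumps, we construct a second-order adjoint process and prove that the loss of every control equals the expected integral of its Hamiltonian defect. The maximum condition is then necessary and sufficient for optimality, without concavity of the data or convexity of the control set.
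\end{abstract}

\noindent\textbf{MSC}: Primary: 93E20, 60H20; Secondary: 49K45, 35B65\\
\noindent\textbf{Keywords}: Stochastic Volterra integral equations, delay, measurable coefficients, controlled diffusion, maximum principle.

\section{Introduction}

Many controlled systems respond to their own state only after a lag, and respond abruptly. The return and the risk of a firm, for example, may change when its last reported reserves cross a threshold. Delay is usually regarded as an additional difficulty in such problems. We show that, when the coefficients are irregular, it is a source of regularity.

We fix $\delta>0$ and consider the equation in $\R^d$
\begin{equation}\label{state}
\left\{\begin{aligned}
X^u(t)&=x_0(t)+\int_0^tK(t,s)\,b(s,X^u(s-\delta),u(s))\,ds\\
&\qquad+\int_0^tK(t,s)\,\sigma(s,X^u(s-\delta),u(s))\,dB(s),&&t\in[0,T],\\
X^u(t)&=x_0(t),&&t\in[-\delta,0],
\end{aligned}\right.
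\end{equation}
together with the problem
\begin{equation}\label{problem}
\phi(x_0)=\sup_{u\in\cU}J(x_0,u),\qquad
J(x_0,u)=\E\Big[\int_0^Tf(t,X^u(t-\delta),u(t))\,dt+g(X^u(T))\Big].
\end{equation}
For $d=1$ this is the problem of Konan and Aman \cite{KA}, with kernels in product form and full information. They obtain a stationarity condition from an anticipated backward Volterra equation, and a sufficient condition under concavity. Their model has the special feature that the current state does not enter the coefficients. Equation \eqref{state} can therefore be solved on successive intervals of length $\delta$ even if $b$ and $\sigma$ are only measurable. The adjoint equation, however, contains their derivatives in the state variable. We ask what remains of the maximum principle when these derivatives do not exist and concavity fails.

The maximum principles for Volterra equations \cite{Yo,AO}, for delay equations \cite{OSZ,GM} and for their combination \cite{Ha} require differentiable coefficients, as does Peng's principle \cite{Pe}. Without delay, Lipschitz coefficients are treated in \cite{BDM} and measurable drifts in \cite{MT}. When only the drift is controlled, the martingale method of Davis and Varaiya \cite{DV} gives necessary and sufficient conditions in the weak formulation. It rests on Girsanov's theorem and does not cover a controlled diffusion.

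On the side of dynamic programming, de Feo, Federico and \'Swi\k{e}ch \cite{FFS} prove $C^{1,\alpha}$ regularity in the present state for Lipschitz coefficients with distributed delay, and de Feo and \'Swi\k{e}ch \cite{FS} deduce a verification theorem for an uncontrolled diffusion. Bouchard, Loeper and Tan \cite{BLT} obtain differentiability for path-dependent equations from that of the data, and ask whether ellipticity can produce it. For measurable coefficients without delay, the general result is the H\"older estimate of Krylov and Safonov \cite{KS}. Its exponent can be arbitrarily small \cite{Sa}, and different smoothings of the coefficients can lead to different solutions \cite{Na}.

We assume throughout that $K$ is of class $C^2$ with $K(t,t)=I$, that the data are bounded and continuous in a control ranging over a compact set, that $\sigma$ is uniformly elliptic and that $g$ is continuous. Our results are as follows.
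\begin{itemize}
\item[(i)] For measurable $b,\sigma,f$, the value is $C^{1,\alpha}$ in the present state. If $\sigma$ is scalar or uncontrolled, its gradient $p$ has modulus of continuity $r\log^N(e/r)$, where $N=\lceil T/\delta\rceil$ (Theorem \ref{reg}). For $\delta=0$ the value need not be differentiable, even with scalar $\sigma$ (Remark \ref{sharp}).
\item[(ii)] Suppose that $\sigma$ is scalar and that $b,\sigma,f$ have some positive fractional smoothness in $L^1$ in the state variable. Then the second derivative $\Gamma$ of the value exists almost everywhere along every controlled trajectory (Theorem \ref{dynkin}). With the Hamiltonian $H=f+b\cdot p+\frac12\tr(\sigma\sigma^\top\Gamma)$, every control satisfies
\[
\phi(x_0)-J(x_0,u)=\E\int_0^T\Big[\max_{v}H(t,v)-H(t,u(t))\Big]dt .
\]
So a control is optimal if and only if it maximizes $H$ (Theorem \ref{MP}). For uncontrolled $\sigma$ this identity holds with merely measurable coefficients.
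\end{itemize}
The pair $(p,\Gamma\sigma)$ takes the place of the solution of the adjoint equation, with which it coincides in smooth Markovian problems \cite[Chapter 5]{YZ}. For Markovian problems with VMO coefficients, identities as in (ii) follow from the Sobolev theory of \cite{DKL}. A related representation for $G$-martingales is given in \cite{PSZ}. For a scalar controlled diffusion with no fractional smoothness we obtain the principle only in a limiting form (Remark \ref{limit}). We do not claim that optimal controls exist.

The proof uses the following observation. The path on a short time window is read by the coefficients only once, on the same window shifted by $\delta$. Its influence on the value is therefore bounded by the modulus of continuity \emph{in time} of the value, one delay later. Up to this error the value solves a Bellman equation whose coefficients do not depend on the state. Caffarelli's iteration \cite{Ca} then gives regularity in both space and time, which starts the next step of a backward induction.

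Section 2 contains the assumptions and preliminary results. The adjoint processes $p$ and $\Gamma$ are constructed in Sections 3 and 4. Section 5 proves the maximum principle, and Section 6 applies it to a consumption problem.

\section{Formulation of the problem}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $U$ be a compact metric space. We write $\cU_t$ for the set of $U$-valued processes on $[t,T]$ that are progressively measurable for the filtration of $B(\cdot)-B(t)$, and $\cU=\cU_0$. Put $c=(b,\sigma,f)$. We regard $c(s,y)=c(s,y,\cdot)$ as an element of the separable space of continuous functions on $U$, with supremum norm $\|\cdot\|$.
\begin{description}
\item[(A1)] The map $c:[0,T]\times\R^d\times U\to\R^d\times\R^{d\times d}\times\R$ is Borel and continuous in $u$. For some $\lambda,\Lambda>0$ we have $|c|\le\Lambda$ and $\sigma z\cdot z\ge\lambda|z|^2$ for all $z\in\R^d$. The function $g$ is bounded and continuous.
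\item[(A2)] $K\in C^2([0,T]^2;\R^{d\times d})$ and $K(t,t)=I$.
\end{description}
These two assumptions are always in force. The next two are used only where stated.
\begin{description}
\item[(A3)] Either $\sigma$ is \emph{scalar}, meaning that all its values are multiples of $I$, or $\sigma$ does not depend on $u$.
\item[(A4)] There are $\kappa\in(0,1]$ and $L$ such that, for all $s$, $y_0$ and $z$,
\[
\int_{|y-y_0|\le1}\|c(s,y+z)-c(s,y)\|\,dy\le L|z|^\kappa .
\]
\end{description}
Assumption (A3) is automatic for $d=1$. Assumption (A4) allows H\"older functions, functions of bounded variation and bounded functions in a fractional Sobolev space. No regularity in $s$ is required. We set
\[
H(s,y,u,p,\Gamma)=\Big(f+b\cdot p+\tfrac12\tr(\sigma\sigma^\top\Gamma)\Big)(s,y,u),\qquad
\cH(s,y,p,\Gamma)=\max_{u\in U}H(s,y,u,p,\Gamma).
\]

Let $\cX$ be the set of bounded Borel curves $x:[-\delta,T]\to\R^d$, and let $x_0\in\cX$. An \emph{It\^o process from time $t$} will mean a process $Z(s)=\int_t^s\beta\,d\rho+\int_t^s\gamma\,dB$ with $|\beta|,|\gamma|\le\Lambda$ and $\gamma z\cdot z\ge\lambda|z|^2$. Following Viens and Zhang \cite{VZ}, we associate with $(t,x,Z)$ the curves
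\begin{equation}\label{theta}
\Theta_s(\rho)=x(\rho)+\int_t^{(\rho\wedge s)\vee t}K(\rho,\rho')\,dZ(\rho'),\qquad X=\Theta_T .
\end{equation}
The integral is defined pathwise by integration by parts, and $\Theta_s=X$ on $[-\delta,s]$. For $u\in\cU_t$, induction over intervals of length $\delta$ gives a unique $Z$ such that
\[
dZ(s)=b(s,X(s-\delta),u(s))\,ds+\sigma(s,X(s-\delta),u(s))\,dB(s).
\]
Let $J(t,x,u)$ be the corresponding expected reward on $[t,T]$, and put $V(t,x)=\sup_{\cU_t}J(t,x,u)$. Then $V$ is bounded and $\phi=V(0,\cdot)$. Note that
\begin{equation}\label{forget}
V(t,x)\text{ depends only on $x(T)$ and on $x$ a.e. in }[t-\delta,T-\delta].
\end{equation}
A displacement $z$ of the present state changes $x$ into $x+k_tz$, where $k_t(\rho)=K(\rho,t)\mathbf 1_{\{\rho\ge t\}}$.

We shall use Krylov's estimate \cite[Section 2.3]{Kr1}: if $Y$ has bounded drift and bounded, uniformly nondegenerate diffusion, then $\E\int_0^1\ell(s,Y(s))\,ds\le C\|\ell\|_{L^{d+1}}$. Below, $G$ is a standard Gaussian vector in $\R^d$.

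\begin{lemma}\label{occ}
There are $C,\tau_0>0$ and $\theta\in(0,1)$ with the following property. Let $Z$ be an It\^o process from time $t$, let $0\le\tau\le\tau_0$, $0<r\le\sqrt T$ and $|z|\le r$, and put
\[
Y(s)=K(s+\tau,t)z+\int_t^sK(s+\tau,\rho)\,dZ(\rho).
\]
Then, for $t\le t'\le(t+r^2)\wedge(T-\tau)$ and every Borel function $\ell$ with values in $[0,1]$,
\[
r^{-2}\,\E\int_t^{t'}\ell(s,Y(s))\,ds\le CM^\theta,\qquad M=r^{-2}\int_t^{t'}\E\,\ell(s,rG)\,ds .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $dY=K(s+\tau,s)\,dZ+m\,ds$, with $|Y(s)|+|m(s)|\le C\sup_{[t,s]}|z+Z|$. Choose $\tau_0$ so that the matrices $K(s+\tau,s)$ have uniformly bounded inverses. For $R\ge2$ let $S$ be the first time at which $|z+Z|=Rr$. Then $\P(S<t')\le Ce^{-R^2/C}$.

Remove the drift $m\mathbf 1_{[t,S]}$ by Girsanov's theorem. The new measure satisfies $\E^\Q(d\P/d\Q)^2\le e^{CR^2}$. After parabolic scaling, Krylov's estimate gives
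\[
r^{-2}\,\E^\Q\int_t^{t'\wedge S}\ell(s,Y(s))\,ds
\le C\Big(r^{-d-2}\int_t^{t'}\!\!\int_{|y|\le CRr}\ell\Big)^{\frac1{d+1}}\le Ce^{CR^2}M^{\frac1{d+1}} .
\]
By the Cauchy--Schwarz inequality, the quantity to be estimated is at most $Ce^{-R^2/C}+Ce^{CR^2}M^{1/(2d+2)}$. Take $R^2-4$ to be a small multiple of $\log(1/M)$, or let $R\to\infty$ if $M=0$.
\end{proof}

\begin{lemma}\label{stab}
Let $c_n$ satisfy {\rm(A1)} with the same constants, and let $\|c_n-c\|\to0$ a.e. in $[0,T]\times\R^d$. Let $x_n\to x$ uniformly, with $\|c_n(s,x_n(s-\delta))-c(s,x(s-\delta))\|\to0$ in measure on $[t,(t+\delta)\wedge T]$. Let $u_n,u_n'\in\cU_t$ satisfy ${\rm dist}(u_n,u_n')\to0$ in measure $ds\otimes\P$. Denote by $(Z_n,X_n)$ and $(Z_n',X_n')$ the solutions for $(c_n,x_n,u_n)$ and $(c,x,u_n')$. Then $\sup|Z_n-Z_n'|\to0$ in probability,
\begin{equation}\label{cconv}
\|c_n(s,X_n(s-\delta))-c(s,X_n'(s-\delta))\|\to0\quad\text{in measure},
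\end{equation}
and $J_n(t,x_n,u_n)-J(t,x,u_n')\to0$.
\end{lemma}

\begin{proof}
Let $\eta>0$. By the theorems of Lusin and Egorov and by Lemma \ref{occ} with $r=\sqrt T$, there is a compact set $\mathcal C\subset[0,T]\times\R^d$ with two properties. On $\mathcal C\times U$ the map $c$ is uniformly continuous and $c_n\to c$ uniformly. For $s\ge t+\delta$, the processes $(s,X_n(s-\delta))$ and $(s,X_n'(s-\delta))$ spend an expected time at most $\eta$ outside $\mathcal C$.

Suppose that $X_n-X_n'\to0$ uniformly in probability up to time $t+i\delta$, as is the case for $i=0$. Since $\eta$ is arbitrary, \eqref{cconv} holds up to time $t+(i+1)\delta$, and so does the same convergence with $u_n$ and $u_n'$ inserted. On $[t,t+\delta]$ we use here the hypothesis on $x_n$ and uniform continuity in $u$. Doob's inequality and \eqref{theta} give the convergence of $Z_n-Z_n'$ and $X_n-X_n'$ up to time $t+(i+1)\delta$. The last assertion follows because $f$ and $g$ are bounded, $g$ is continuous and the variables $X_n(T)$ are tight.
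\end{proof}

In particular $J(t,x,\cdot)$ is continuous for convergence in measure, and $z\mapsto V(t,x+k_tz)$ is continuous.

\begin{lemma}\label{dpp}
If $x_a(\rho)$ is jointly measurable in $\rho$ and a parameter $a$, then $a\mapsto V(s,x_a)$ is measurable. For $u\in\cU_t$ and $s\in[t,T]$,
\begin{equation}\label{DPP}
\sup\{J(t,x,u'):u'=u\text{ on }[t,s)\}=\E\Big[\int_t^sf(\rho,X(\rho-\delta),u(\rho))\,d\rho+V(s,\Theta_s)\Big].
\end{equation}
Hence $V(t,x)$ is the supremum over $u$ of the right-hand side.
\end{lemma}

\begin{proof}
Let $(u_i)$ be a sequence that is dense in $\cU_s$ for convergence in measure. By Lemma \ref{stab}, $V(s,\cdot)=\sup_iJ(s,\cdot,u_i)$. Stochastic integrals depending on a parameter have jointly measurable versions, and the solution is built from finitely many of them. So $a\mapsto J(s,x_a,u_i)$ is measurable.

Conditionally on $\mathcal F_s$, a control $u'$ as in \eqref{DPP} restricts to an element of $\cU_s$, and its state solves the equation started from $(s,\Theta_s)$. This gives the inequality $\le$. For the converse, continue $u$ after time $s$ by the first $u_i$ such that $J(s,\Theta_s,u_i)>V(s,\Theta_s)-\eta$, and let $\eta\to0$.
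\end{proof}

\begin{lemma}\label{gir}
If $\chi\in\cX$ is Lipschitz and vanishes on $[-\delta,t]$, then $|V(t,x+\chi)-V(t,x)|\le C\|\chi'\|_{L^2}$.
\end{lemma}

\begin{proof}
Solving a Volterra equation of the second kind, we write $\chi(s)=\int_t^sK(s,\rho)\psi(\rho)\,d\rho$ with $\psi$ bounded and $\|\psi\|_{L^2}\le C\|\chi'\|_{L^2}$. Let $u$ be constant on the intervals of a grid of mesh at most $\delta$, with each value known at the left endpoint. Such controls are dense \cite[Section 3.2]{Kr1}. Let $X$ be the state for $(t,x+\chi,u)$, and put
\[
\widetilde B=B+\int_t^\cdot\sigma^{-1}(s,X(s-\delta),u(s))\psi(s)\,ds .
\]
On each grid interval the integrand is known at the left endpoint. By induction, $B$ and $\widetilde B$ generate the same filtration. Under the measure $\Q$ for which $\widetilde B$ is a Brownian motion, $u$ is thus an admissible control and $X$ is its state from $(t,x)$. The reward is bounded, and Pinsker's inequality gives $\|\P-\Q\|_{TV}\le C\|\psi\|_{L^2}$. Hence $J(t,x+\chi,u)\le V(t,x)+C\|\chi'\|_{L^2}$. Take the supremum over $u$, and then exchange $x$ and $x+\chi$.
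\end{proof}

\section{The first-order adjoint process}

For $0\le j<N=\lceil T/\delta\rceil$ and $0<\eps\le\min(\delta,\tau_0,1)$, put
\[
I_j^\eps=[T-(j+1)\delta,\;T-j\delta-\eps]\cap[0,T].
\]
Every $t\in[0,T)$ belongs to one of these intervals. From now on the constants $C$ may depend on $\eps,\delta,T,d,K,\lambda,\Lambda$ and $\sup|g|$, but never on the curve $x$.

\begin{theorem}[Regularization by delay]\label{reg}
Assume {\rm(A1)--(A2)}. For all $t<T$ and $x\in\cX$, the function $z\mapsto V(t,x+k_tz)$ is continuously differentiable. Let $p(t,x)$ be its gradient at $0$. For $t\in I_j^\eps$, $0<r\le\sqrt\eps$, $t\le s\le t+r^2$ and $|z|\le r$, we have $|p(t,x)|\le C$ and
\begin{align}
|V(s,x+k_sz)-V(t,x)-p(t,x)\cdot z|&\le Cm_j(r),\label{exp1}\\
|p(t,x+k_tz)-p(t,x)|&\le Cm_j(r)/r .\label{grad}
\end{align}
Here $m_j(r)=r^{1+\alpha}$, where $\alpha\in(0,1)$ depends only on $d,\lambda,\Lambda$. Under {\rm(A3)} one can take $m_j(r)=r^2\log^{j+1}(e/r)$.
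\end{theorem}

Fix $t\in I_j^\eps$ and $x\in\cX$, and put
\[
r_0=\sqrt\eps/2,\qquad Q_r=[t,t+r^2]\times\{|z|\le r\},\qquad w(s,z)=V(s,x+k_sz).
\]
Until time $t+\delta$ the coefficients are $c(\rho,x(\rho-\delta),u)$, whatever the present state. For $r\le r_0$ and $t_1=t+r^2$, let
\[
v_r(s,z)=\sup_{u\in\cU_s}\E\Big[\int_s^{t_1}f(\rho,x(\rho-\delta),u(\rho))\,d\rho+w(t_1,z+Z(t_1))\Big],
\]
where $Z$ starts at time $s$ and has these coefficients. We define the \emph{memory error}
\begin{equation}\label{defM}
\cM(r)=\sup\,\E\big|V(t_1,\Theta_{t_1})-w(t_1,z+Z(t_1))\big| .
\end{equation}
The supremum is over all $(s,z)\in Q_r$ and all It\^o processes $Z$ from time $s$, and $\Theta$ is associated with $(s,x+k_sz,Z)$. By Lemma \ref{dpp},
\begin{equation}\label{wv}
|w-v_r|\le\cM(r)\quad\text{on }Q_r .
\end{equation}

We first estimate $v_r$. Put $h(s,p,\Gamma)=\cH(s,x(s-\delta),p,\Gamma)$. For a polynomial $P(z)$ of degree at most two, put
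\[
\widehat P(s,z)=P(z)-\int_t^sh(\rho,DP(0),D^2P)\,d\rho .
\]
We need two classical interior estimates, on cylinders $Q=[s,s+\varrho^2]\times\{|z-z_0|\le\varrho\}$ with $\varrho\le1$. Let $Q'$ be the cylinder with the same $(s,z_0)$ and half the radius, and let $[\,\cdot\,]_{\alpha_0}$ be the parabolic H\"older seminorm. For bounded measurable coefficients with $a$ uniformly elliptic, there is $\alpha_0\in(0,1)$ such that
\begin{align}
\partial_s\zeta+\tr(aD^2\zeta)+\beta\cdot D\zeta=0&\ \Longrightarrow\ \varrho^{\alpha_0}[\zeta]_{\alpha_0,Q'}\le C\sup_Q|\zeta|,\label{KS}\\
\partial_s\zeta+\dv(aD\zeta)=\dv F&\ \Longrightarrow\ \varrho^{\alpha_0}[\zeta]_{\alpha_0,Q'}\le C\sup_Q(|\zeta|+\varrho|F|).\label{DGN}
\end{align}
These are the estimates of Krylov--Safonov \cite{KS} and De Giorgi--Nash \cite[Chapter III]{LSU}. The next lemma follows from them by standard arguments (see \cite{Kr3} for $n=1$). We give the proof because $h$ is only measurable in time.

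\begin{lemma}\label{frozen}
Let $n=1$, or let $n=2$ and assume {\rm(A3)}. Let $P$ have degree at most $n$, and put $e=\sup_{Q_r}|v_r-\widehat P|+r^3|D^2P|$. There is a polynomial $P'$ of degree at most $n$ such that
\[
\sup_{|z|\le r}|P'-P|\le Ce,\qquad\sup_{Q_{\mu r}}|v_r-\widehat{P'}|\le C\mu^{n+\alpha_0}e\quad(0<\mu\le\tfrac12).
\]
The constants $C$ and $\alpha_0$ depend only on $d,\lambda,\Lambda$.
\end{lemma}

\begin{proof}
Mollify $c(\rho,x(\rho-\delta),u)$ in $\rho$, and replace the bounded continuous function $w(t_1,\cdot)$ by uniformly bounded smooth approximations with compact support. The resulting value functions converge to $v_r$ locally uniformly. They are the bounded viscosity solutions of the corresponding equations
\begin{equation}\label{hjb}
\partial_sv+h(s,Dv,D^2v)=0 .
\end{equation}
Mollifying $h$ in $(p,\Gamma)$ changes $h$, and hence $v$, by a uniformly small amount. These operations preserve the ellipticity, the convexity and the structure given by (A3). By the Evans--Krylov theorem \cite[Chapter 6]{Kr2} and the Schauder estimates, the solutions are then classical and smooth in $z$. The assertion passes to the limit, so it suffices to prove it for such a solution $v$.

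After parabolic scaling we work in $Q_1$ with $t=0$, and we have $|h_p|\le\Lambda r\le\Lambda$ and $r|D^2P|\le e$. Let $P'$ be the Taylor polynomial of degree $n$ of $v(0,\cdot)$ at $0$. Put $\bar v=v-\widehat P$ and $\tilde v=v-\widehat{P'}$.

\emph{The case $n=1$.} Differentiating \eqref{hjb} shows that \eqref{KS} applies to each $\partial_i\bar v$. We interpolate $\sup|D\bar v|$ between $[D\bar v]_{\alpha_0}$ and $\sup|\bar v|$, in norms weighted by the distance to the parabolic boundary, and absorb the first term. This gives $\|D\bar v\|_{C^{\alpha_0}(Q_{1/2})}\le Ce$. The bound on $P'-P$ follows, and
\[
|\tilde v(s,z)-\tilde v(s,0)|\le\eta:=C\mu^{1+\alpha_0}e\quad\text{on }Q_\mu .
\]
The function $\tilde v$ also solves an equation as in \eqref{KS}. For $C_0$ large, the functions
\[
\pm\tilde v(s,z)-2\eta\mu^{-2}|z|^2-C_0\eta\mu^{-2}(\mu^2-s)
\]
are strict subsolutions of it, and they are smaller for $|z|=\mu$ than for $z=0$. Their maxima over $Q_\mu$ are therefore attained at $s=\mu^2$. Thus $\tilde v(\cdot,0)$ has oscillation at most $C\eta$. Since $\tilde v(0,0)=0$, the claim follows.

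\emph{The case $n=2$.} If $\sigma$ is scalar, $h$ depends on $\Gamma$ only through its trace. Let $a$ be the derivative of $h$ in this variable, evaluated along $v$. Applying the Laplacian to \eqref{hjb}, we obtain
\[
\partial_s\Delta\bar v+\dv(aD\Delta\bar v)=-\dv(D^2v\,h_p),\qquad|D^2v\,h_p|\le C(|D^2\bar v|+e).
\]
So \eqref{DGN} applies to $\Delta\bar v$. The Schauder estimate for the Laplacian on each time slice then bounds the scaled spatial H\"older seminorm of $D^2\bar v$ by $C(\sup|D^2\bar v|+e)$. If $\sigma$ does not depend on $u$, then $a=\frac12\sigma\sigma^\top$ depends only on time and
\[
\partial_s\partial_{ik}\bar v+\dv(aD\partial_{ik}\bar v)=-\partial_i(h_p\cdot D\partial_kv),
\]
so that \eqref{DGN} applies to all of $D^2\bar v$.

In both cases, interpolation and absorption give $\|\bar v(s,\cdot)\|_{C^{2,\alpha_0}}\le Ce$ on the slices of $Q_{3/4}$. This bounds $P'-P$ and gives $|\tilde v(0,z)|\le Ce|z|^{2+\alpha_0}$. Moreover, $\Delta v$ in the first case and $D^2v$ in the second have parabolic H\"older seminorm at most $Ce$ on $Q_{1/2}$. The equation gives $|\partial_s\bar v|\le Ce$, whence $|D\bar v(s,0)-D\bar v(0,0)|\le Ce\sqrt s$ by interpolation. Therefore $r|Dv-DP'(0)|\le C\mu e$ on $Q_\mu$, and on this cylinder
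\[
|\partial_s\tilde v|=|h(s,DP'(0),D^2P')-h(s,Dv,D^2v)|\le C\mu^{\alpha_0}e .
\]
Integration in time completes the proof.
\end{proof}

We now iterate this lemma. Put $r_i=\mu^ir_0$ and $P_0=0$. Let $P_{i+1}$ be the polynomial given by Lemma \ref{frozen} for $(r_i,P_i)$, and let
\[
e_i=\sup_{Q_{r_i}}|w-\widehat{P_i}|+r_i^3|D^2P_i| .
\]
By \eqref{wv}, $e_{i+1}\le C\mu^{n+\alpha_0}e_i+C\cM(r_i)$. We fix $\mu\le\frac12$ with $C\mu^{\alpha_0/2}\le1$. Then $e_0\le C$ and
\begin{equation}\label{iter}
\begin{gathered}
e_{i+1}\le\mu^{n+\alpha_0/2}e_i+C\cM(r_i),\\
r_i^l\,|D^l(P_{i+1}-P_i)(0)|\le C\big(e_i+\cM(r_i)\big)\qquad(l=0,1,2).
\end{gathered}
\end{equation}
It remains to estimate the memory error. This is where the delay is used.

\begin{lemma}\label{memory}
For $r\le r_0$,
\[
\cM(r)\le Cr^2+2\sup_{\xi\in\cX}|V(t+\delta,\xi)-V(t+\delta+2r^2,\xi)| ,
\]
where the last term is omitted if $j=0$.
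\end{lemma}

\begin{proof}
In the notation of \eqref{defM}, put $\bar\xi=x+k_{t_1}(z+Z(t_1))$, $\mathcal E=\Theta_{t_1}-\bar\xi$ and $Z^*=\sup_{[s,t_1]}|z+Z|$. Then $\E Z^*\le Cr$, and $\mathcal E$ vanishes before time $s$. For $\rho\ge t_1$,
\begin{equation}\label{tail}
\mathcal E(\rho)=-\int_s^{t_1}\partial_2K(\rho,\rho')(z+Z(\rho'))\,d\rho',\qquad|\mathcal E(\rho)|+|\mathcal E'(\rho)|\le Cr^2Z^* .
\end{equation}
Let $\chi(\rho)=\mathcal E(\rho)\min(1,(\rho-t_1)^+/r^2)$. By Lemma \ref{gir}, $|V(t_1,\bar\xi+\chi)-V(t_1,\bar\xi)|\le CrZ^*$. The curves $\bar\xi+\chi$ and $\Theta_{t_1}$ agree outside $W=[t,t+2r^2]$, and $T\notin W$.

It remains to compare $V(t_1,\cdot)$ at two curves that agree outside $W$. If $j=0$, the two values are equal by \eqref{forget}. Let $j\ge1$. Up to time $t+\delta$, a given control produces the same process $Z$ and the same running reward from both curves. The resulting curves $\xi,\xi'$ at time $t+\delta$ still agree outside $W$. By \eqref{forget},
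\[
V(t+\delta+2r^2,\xi)=V(t+\delta+2r^2,\xi').
\]
Hence $|V(t+\delta,\xi)-V(t+\delta,\xi')|$ is at most twice the supremum in the statement. Lemma \ref{dpp} carries this bound back to time $t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
We prove \eqref{exp1} by induction on $j$. If $j\ge1$, then $t+\delta\in I_{j-1}^\eps$. Lemma \ref{memory} and the induction hypothesis with $z=0$ give
\begin{equation}\label{Mind}
\cM(r)\le Cr^2+Cm_{j-1}(r).
\end{equation}
For $j=0$ the same bound holds without the last term.

Take first $n=1$ and $\alpha=\alpha_0/4$. Then $\cM(r)\le Cr^{1+\alpha}$, and \eqref{iter} gives $e_i\le Cr_i^{1+\alpha}$. So $DP_i(0)$ converges to a vector $p$ with $|p|\le C$, and
\[
|P_i(0)-w(t,0)|+r_i|DP_i(0)-p|\le Cr_i^{1+\alpha}.
\]
Since $|\widehat{P_i}-P_i|\le Cr_i^2$ on $Q_{r_i}$, we obtain \eqref{exp1} for $r=r_i$, hence for all $r\le r_0$. For $r_0\le r\le\sqrt\eps$ it follows from the boundedness of $V$ and $p$.

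Under (A3) we repeat the induction with $n=2$. Now \eqref{Mind} and \eqref{iter} give
\begin{equation}\label{logs}
\cM(r_i)+e_i+r_i|DP_i(0)-p|\le Cr_i^2(1+i)^j,\qquad|D^2P_i|\le C(1+i)^{j+1}.
\end{equation}
This yields \eqref{exp1} with the logarithmic modulus.

Finally, \eqref{grad} follows by comparing the expansions \eqref{exp1} at $x$ and at $x+k_tz$, with $s=t$, on the ball of centre $z/2$ and radius $r/2$.
\end{proof}

\begin{remark}\label{sharp}
(a) \emph{The theorem is false for $\delta=0$.} Let $d=2$, $K=I$ and $b=0$, with no control. Put $R=(|y|^2+s)^{1/2}$, $\vartheta=s/R^2\in[0,1]$ and $v=R-2s/R$. Then
\[
-2\partial_sv=\frac{3-2\vartheta}R,\qquad\Delta v=\frac{1-\vartheta+6\vartheta^2}R .
\]
Thus $a=-2\partial_sv/\Delta v$ lies between two positive constants and is smooth away from $(0,0)$. Take $\sigma=\sqrt a\,I$, $f=-(\partial_s+\frac a2\Delta)(\zeta v)$ and $g=\zeta v(T,\cdot)$, where $\zeta(y)$ is a smooth cutoff equal to $1$ near $0$. Then (A1)--(A3) hold. By It\^o's formula, the value without delay at time $0$ is $|y|$ for small initial states $y\ne0$.

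(b) \emph{A logarithm is needed.} Let $d=1$, $K=\sigma=1$, $b=g=0$, $T>\delta$ and $f(s+\delta,y)={\rm sign}(y^2-s)$ for $s>0$. Up to a constant, $V(0,k_0z)=\int_0^{T-\delta}F_s(z)\,ds$ with $F_s(z)=\E f(s+\delta,z+\sqrt sG)$. We have $|F_s|\le1$, $F_s''(0)=\E|G^2-1|/s$ and $|F_s^{(4)}|\le C/s^2$. Splitting the integral at $s=z^2$ shows that the second difference quotient at $0$ grows like $\log(1/|z|)$. So the value need not be $C^{1,1}$, even under (A4).
\end{remark}

\section{The second-order adjoint process}

By Remark \ref{sharp}(b), the Bellman equation need not have a classical solution. We show that second derivatives nevertheless exist along every It\^o process, with enough integrability for Dynkin's formula. In this section the constants may also depend on $\kappa$ and $L$.

\begin{theorem}\label{dynkin}
Assume {\rm(A1)--(A4)}. Let $Z$ be an It\^o process from time $t_0$ with coefficients $(\beta,\gamma)$, let $\xi_0\in\cX$, and let $\Theta$ and $X$ be associated with $(t_0,\xi_0,Z)$. For $ds\otimes\P$-almost every $(s,\omega)$ there is a symmetric matrix $\Gamma(s)$ such that, with $p(s)=p(s,\Theta_s)$,
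\begin{equation}\label{peano}
V(s,\Theta_s+k_sz)=V(s,\Theta_s)+p(s)\cdot z+\tfrac12\Gamma(s)z\cdot z+o(|z|^2).
\end{equation}
Let $[s_1,s_2]\subset I_j^\eps\cap[t_0,T]$. For every $q\in[1,\infty)$ we have $\E\int_{s_1}^{s_2}|\Gamma(s)|^q\,ds\le C_q$, with $C_q$ independent of $(t_0,\xi_0,Z)$. Moreover
\begin{multline}\label{dyn}
\E V(s_2,\Theta_{s_2})-\E V(s_1,\Theta_{s_1})\\
=\E\int_{s_1}^{s_2}\Big[\beta\cdot p+\tfrac12\tr(\gamma\gamma^\top\Gamma)-\cH(s,X(s-\delta),p,\Gamma)\Big]ds .
\end{multline}
\end{theorem}

\begin{proof}
By Lemma \ref{dpp} and the right continuity in time given by \eqref{exp1}, the processes $V(s,\Theta_s+k_sz)$ are progressively measurable. So are $p$ and $\Gamma$, up to null sets, as limits of difference quotients. We argue by induction on $j$, for all $\eps$ simultaneously. In Steps 1--3 we fix $t\in I_j^\eps$ and $x\in\cX$, and keep the notation of Section 3 with $n=2$.

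\emph{Step 1: sensitivity to the recent past.} Let $j\ge1$, and let $\xi,\xi'\in\cX$ agree outside $[t,t_1)$. We claim that, for $q>1$,
\begin{equation}\label{sens}
|V(t_1,\xi)-V(t_1,\xi')|\le C_q\Big(\int_t^{t_1}\|c(\rho+\delta,\xi(\rho))-c(\rho+\delta,\xi'(\rho))\|\,d\rho\Big)^{1-1/q}.
\end{equation}
The dynamics after $t_1$ do not alter the curves on $[t,t_1)$. As in Lemma \ref{memory}, it therefore suffices to prove \eqref{sens} with $V(t+\delta,\cdot)$ in place of $V(t_1,\cdot)$.

Take $u\in\cU_{t+\delta}$, and let $(Z',\Theta')$ be the controlled system started from $(t+\delta,\xi')$. Let $\Theta''$ be associated with $(t+\delta,\xi,Z')$. By \eqref{forget}, $V(t_1+\delta,\Theta'_{t_1+\delta})=V(t_1+\delta,\Theta''_{t_1+\delta})$. Apply the induction hypothesis to $\Theta''$ on $[t+\delta,t_1+\delta]\subset I_{j-1}^{\eps/2}$. With $p,\Gamma$ evaluated along $\Theta''$, it gives
\begin{multline*}
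\E\Big[\int_{t+\delta}^{t_1+\delta}f(s,\xi'(s-\delta),u(s))\,ds+V(t_1+\delta,\Theta'_{t_1+\delta})\Big]-V(t+\delta,\xi)\\
=\E\int_{t+\delta}^{t_1+\delta}\big[H(s,\xi'(s-\delta),u(s),p,\Gamma)-\cH(s,\xi(s-\delta),p,\Gamma)\big]ds\\
\le C\,\E\int_{t+\delta}^{t_1+\delta}(1+|\Gamma|)\,\|c(s,\xi(s-\delta))-c(s,\xi'(s-\delta))\|\,ds .
\end{multline*}
Use H\"older's inequality, the moment bound for $\Gamma$ and the boundedness of $c$. Taking the supremum over $u$ and exchanging $\xi$ and $\xi'$ proves \eqref{sens}. For $j=0$ the left side of \eqref{sens} vanishes by \eqref{forget}.

\emph{Step 2: a better bound for the memory error.} Let $c^r$ be a mollification of $c$ in $y$ at scale $\sqrt r$. It is Lipschitz in $y$ with constant $Cr^{-1/2}$. Put $\ell_r(\rho,y)=1\wedge\|(c-c^r)(\rho+\delta,y)\|$ for $\rho+\delta\le T$, and $\ell_r=0$ otherwise. By (A4),
\begin{equation}\label{ell}
\sup_{\rho,y}\E\,\ell_r(\rho,y+\sqrt TG)\le Cr^{\kappa/2}.
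\end{equation}
Define
\[
A_r(t,x)=r^{-2}\int_t^{t+r^2}\big[\ell_r(\rho,x(\rho))+\E\,\ell_r(\rho,x(\rho)+rG)\big]d\rho .
\]
We return to the proof of Lemma \ref{memory} and its notation. Write $\mathcal E\mathbf 1_{[t_1,T]}=k_{t_1}\mathcal E(t_1)+\chi$, so that $\chi$ is Lipschitz and vanishes up to $t_1$. By \eqref{tail}, the bound $|p|\le C$ on $I_j^{\eps/2}$ and Lemma \ref{gir},
\[
|V(t_1,\bar\xi+\mathcal E\mathbf 1_{[t_1,T]})-V(t_1,\bar\xi)|\le Cr^2Z^* .
\]
The curves $\bar\xi+\mathcal E\mathbf 1_{[t_1,T]}$ and $\Theta_{t_1}$ differ only on $[s,t_1)$. There they equal $x$ and $x+Y$, where $Y$ is as in Lemma \ref{occ} with $\tau=0$ and initial time $s$. For these two curves the integrand in \eqref{sens} is at most
\[
C\big[\ell_r(\rho,x(\rho))+\ell_r(\rho,x(\rho)+Y(\rho))+r^{-1/2}|Y(\rho)|\big].
\]
Lemma \ref{occ} and Jensen's inequality now give
\begin{equation}\label{better}
\cM(r)\le Cr^3+C_q\Big(r^2\big(A_r(t,x)^\theta+\sqrt r\big)\Big)^{1-1/q}.
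\end{equation}

\emph{Step 3: expansion at good points.} Let $\kappa_1=\kappa\theta/4$. Let $i_*=i_*(t,x)$ be the least index such that $A_{r_i}(t,x)\le r_i^{\kappa_1}$ for all $i\ge i_*$, and suppose that it is finite. Taking $q$ large in \eqref{better}, we find $\nu\in(0,\alpha_0/4]$, independent of $(t,x)$, such that $\cM(r_i)\le Cr_i^{2+\nu}$ for $i\ge i_*$. Together with \eqref{logs} this gives, for all $i$,
\begin{equation}\label{Mfinal}
r_i^{-2}\cM(r_i)\le C(1+i_*)^N\mathbf 1_{\{i<i_*\}}+Cr_i^\nu .
\end{equation}
Starting from \eqref{logs} at the index $i_*$, the recursion \eqref{iter} yields
\[
e_i+\cM(r_i)\le C(1+i_*)^Nr_i^2(r_i/r_{i_*})^\nu\qquad(i\ge i_*).
\]
Hence $P_i$ converges to a polynomial $P$ with $P(0)=V(t,x)$, $DP(0)=p(t,x)$ and
\begin{equation}\label{Gbound}
|D^2P|\le C(1+i_*)^N .
\end{equation}
For $0\le r\le r_0$ and all $z\in\R^d$ we obtain
\begin{equation}\label{exp2}
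|(w-\widehat P)(t+r^2,z)|\le C(1+i_*)^N(r+|z|)^2\min\Big\{1,\Big(\frac{r+|z|}{r_{i_*}}\Big)^\nu\Big\}.
\end{equation}
Indeed, for $r+|z|\le r_{i_*}$ this follows by summing the increments in \eqref{iter}. For $r_{i_*}<r+|z|\le r_0$ it follows from \eqref{exp1} and \eqref{Gbound}. For $r+|z|>r_0$ it follows from \eqref{Gbound} and the boundedness of $V$ and $p$.

\emph{Step 4: almost all points of the trajectory are good.} Let $\Theta$ be as in the theorem. For fixed $\tau\in[0,r^2]$,
\[
\Theta_s(s+\tau)=\xi_0(s+\tau)+\int_{t_0}^sK(s+\tau,\rho)\,dZ(\rho).
\]
Lemma \ref{occ} with radius $\sqrt T$ and \eqref{ell} give, uniformly in $\tau$ and $y\in\R^d$,
\[
\E\int_{s_1}^{s_2}\ell_r(s+\tau,\Theta_s(s+\tau)+y)\,ds\le Cr^{2\kappa_1}.
\]
Averaging in $\tau$ and $y$, we get $\E\int_{s_1}^{s_2}A_r(s,\Theta_s)\,ds\le Cr^{2\kappa_1}$. By Markov's inequality,
\[
(ds\otimes\P)\{s\in[s_1,s_2]:\ i_*(s,\Theta_s)>i\}\le C\sum_{l\ge i}r_l^{\kappa_1}\le C\mu^{i\kappa_1}.
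\]
So $i_*(s,\Theta_s)$ is finite almost everywhere and has moments of all orders. Now \eqref{exp2} with $r=0$ proves \eqref{peano}, and \eqref{Gbound} proves the moment bound.

\emph{Step 5: Dynkin's formula.} Put $F(s)=\E V(s,\Theta_s)$ and $\Delta_s=Z(s+r^2)-Z(s)$. Conditionally on $\mathcal F_s$, the increments of $Z$ form an It\^o process from time $s$. The preceding estimates thus apply at the base point $(s,\Theta_s)$. By \eqref{defM}, \eqref{Mind} and Theorem \ref{reg}, $|F(s+r^2)-F(s)|\le Cr$, so $F$ is right continuous. For $r=r_i$, the estimates \eqref{Mfinal} and \eqref{exp2} give
\begin{multline*}
\frac{F(s+r^2)-F(s)}{r^2}=r^{-2}\,\E\Big[p(s)\cdot\Delta_s+\tfrac12\Gamma(s)\Delta_s\cdot\Delta_s\\
-\int_s^{s+r^2}\cH(\rho,X(\rho-\delta),p(s),\Gamma(s))\,d\rho\Big]+R_i(s),
\end{multline*}
where $|R_i(s)|\le C\,\E\big[(1+i_*)^N\min\{1,(r_i/r_{i_*})^\nu\}\big]$ and $i_*=i_*(s,\Theta_s)$. By Step 4 and dominated convergence, $\int_{s_1}^{s_2}|R_i|\,ds\to0$. Next,
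\[
\E[\Delta_s|\mathcal F_s]=\E\Big[\int_s^{s+r^2}\!\!\beta\,d\rho\,\Big|\mathcal F_s\Big],\qquad
\E[\Delta_s\Delta_s^\top|\mathcal F_s]=\E\Big[\int_s^{s+r^2}\!\!\gamma\gamma^\top d\rho\,\Big|\mathcal F_s\Big]+O(r^3).
\]
For each $\omega$, almost every $s$ is a Lebesgue point of the bounded maps $\beta$, $\gamma\gamma^\top$ and $\rho\mapsto c(\rho,X(\rho-\delta))$, the last for the norm $\|\cdot\|$. Integrate over $s\in[s_1,s_2]$ and let $i\to\infty$. The left side tends to $F(s_2)-F(s_1)$. The right side tends to that of \eqref{dyn}, by dominated convergence with majorant $C(1+|\Gamma|)$.
\end{proof}

\section{A necessary and sufficient maximum principle}

For $u\in\cU$, let $\Theta^u$ be the curves of the system \eqref{state}. Put $p^u(t)=p(t,\Theta^u_t)$, and let $\Gamma^u$ be given by \eqref{peano}. We define the \emph{Hamiltonian defect}
\[
\mathcal D^u(t)=\cH(t,X^u(t-\delta),p^u(t),\Gamma^u(t))-H(t,X^u(t-\delta),u(t),p^u(t),\Gamma^u(t))\ge0 .
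\]
If $\sigma$ does not depend on the control, then $\Gamma^u$ cancels, and we replace it by $0$.

\begin{theorem}[Maximum principle]\label{MP}
Assume {\rm(A1)--(A2)} and one of the following conditions:
\begin{itemize}
\item[(a)] $\sigma$ is scalar (for example $d=1$) and {\rm(A4)} holds;
\item[(b)] $\sigma$ does not depend on the control.
\end{itemize}
Then, for all $x_0\in\cX$ and $u\in\cU$,
\begin{equation}\label{identity}
\phi(x_0)-J(x_0,u)=\E\int_0^T\mathcal D^u(t)\,dt .
\end{equation}
In particular, the following statements are equivalent for $\hat u\in\cU$, with associated processes $\hat X,\hat p,\hat\Gamma$.
\begin{itemize}
\item[(i)] The control $\hat u$ is optimal for \eqref{problem}.
\item[(ii)] For almost every $t$, almost surely,
\[
H(t,\hat X(t-\delta),\hat u(t),\hat p(t),\hat\Gamma(t))=\max_{v\in U}H(t,\hat X(t-\delta),v,\hat p(t),\hat\Gamma(t)).
\]
\end{itemize}
\end{theorem}

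\begin{proof}
Put $\Phi(s)=\sup\{J(x_0,u'):u'=u\text{ on }[0,s)\}$. This function is nonincreasing, with $\Phi(0)=\phi(x_0)$ and $\Phi(T)=J(x_0,u)$. It is also continuous. Indeed, if $s<s'$, a competitor for $\Phi(s)$ becomes one for $\Phi(s')$ when it is replaced by $u$ on $[s,s')$. By Lemma \ref{stab}, the resulting change in $J$ tends to zero with $s'-s$, uniformly in the competitor.

Assume first (A3) and (A4). By \eqref{DPP} and \eqref{dyn},
\begin{equation}\label{local}
\Phi(s_1)-\Phi(s_2)=\E\int_{s_1}^{s_2}\mathcal D^u(t)\,dt\qquad\text{for }[s_1,s_2]\subset I_j^\eps .
\end{equation}
Let $\eps\to0$, using the continuity of $\Phi$ and monotone convergence, and sum over $j$. This proves \eqref{identity} in case (a), and in case (b) under (A4).

It remains to prove \eqref{local} in case (b) without (A4). For $s\le\delta$ we may replace $c(s,y)$ by $c(s,x_0(s-\delta))$, since this does not change $V$ at curves that equal $x_0$ on $[-\delta,0)$. Let $c_n$ be mollifications of $c$ in $y$. They satisfy (A1), (A3) and (A4), so \eqref{local} holds for the corresponding objects $\Phi_n$ and $\mathcal D_n^u$. By Lemma \ref{stab}, $\Phi_n\to\Phi$. Along a subsequence, almost surely, the curves $\Theta^{n,u}_t$ converge uniformly to $\Theta^u_t$ and \eqref{cconv} holds in Lebesgue measure. We can then apply Lemma \ref{stab} again, for fixed $\omega$ and from time $t$, to get
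\[
V_n(t,\Theta_t^{n,u}+k_tz)\to V(t,\Theta_t^u+k_tz)\qquad\text{for all }t,z .
\]
The constants in Theorem \ref{reg} do not depend on $n$. Hence $p_n^u\to p^u$ boundedly on $I_j^\eps$. Thus $\mathcal D_n^u\to\mathcal D^u$ boundedly in measure there, and \eqref{local} follows.

The equivalence of (i) and (ii) follows from \eqref{identity}, because $\mathcal D^u\ge0$.
\end{proof}

\begin{remark}\label{limit}
Formula \eqref{identity} is meaningful even if no optimal control exists: a control is $\eta$-optimal exactly when its integrated defect is at most $\eta$.

Suppose that $\sigma$ is scalar and controlled, and that (A4) fails. Applying Theorem \ref{MP} to the coefficients $c_n$ of the last proof, and using Lemma \ref{stab}, we still have
\[
\phi(x_0)-J(x_0,u)=\lim_{n\to\infty}\E\int_0^T\mathcal D_n^u(t)\,dt,\qquad\text{uniformly in }u\in\cU .
\]
So $u$ is optimal if and only if this limit vanishes. We do not know whether $\Gamma^u$ itself exists in this case. For a general controlled diffusion matrix we prove only the $C^{1,\alpha}$ estimate of Theorem \ref{reg}.
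\end{remark}

\section{Optimal consumption of a cash flow with delayed thresholds}

We consider a variant of the consumption problem of \cite{KA} in which return and risk may jump as functions of the delayed reserves. Let $d=1$, let $K$ satisfy (A2), and let
\[
X(t)=x_0(t)+\int_0^tK(t,s)\big[\pi(s)b_0(X(s-\delta))-u(s)\big]ds+\int_0^tK(t,s)\pi(s)\sigma_0(X(s-\delta))\,dB(s).
\]
The functions $b_0$ and $\sigma_0$ have bounded variation on $\R$, and $\inf\sigma_0>0$. They may, for example, be step functions of a credit rating. The firm chooses a consumption rate $u\in[u_1,u_2]\subset(0,\infty)$ and one of two activity levels $\pi\in\{\pi_1,\pi_2\}$, where $0<\pi_1<\pi_2$. It maximizes
\[
\E\Big[\int_0^T\log u(t)\,dt+g(X(T))\Big],
\]
where $g$ is bounded and continuous.

\begin{theorem}
A policy $(\hat u,\hat\pi)$, with associated processes $\hat X,\hat p,\hat\Gamma$, is optimal if and only if, $dt\otimes\P$-almost everywhere,
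\[
\hat u(t)=\begin{cases}u_2&\text{if }\hat p(t)\le1/u_2,\\ 1/\hat p(t)&\text{if }1/u_2<\hat p(t)<1/u_1,\\ u_1&\text{if }\hat p(t)\ge1/u_1,\end{cases}
\qquad
\hat\pi(t)=\begin{cases}\pi_2&\text{if }S(t)>0,\\ \pi_1&\text{if }S(t)<0,\end{cases}
\]
where $S(t)=b_0(\hat X(t-\delta))\hat p(t)+\frac12(\pi_1+\pi_2)\sigma_0^2(\hat X(t-\delta))\hat\Gamma(t)$.
\end{theorem}

\begin{proof}
Assumptions (A1)--(A4) hold with $\kappa=1$, so Theorem \ref{MP}(a) applies. The Hamiltonian is
\[
H=(\log u-up)+\big(\pi b_0p+\tfrac12\pi^2\sigma_0^2\Gamma\big).
\]
The first term is strictly concave in $u$, and its maximizer on $[u_1,u_2]$ is the stated one. The values of the second term at $\pi_2$ and $\pi_1$ differ by $(\pi_2-\pi_1)S$.
\end{proof}

\end{document}
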